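\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb}
\usepackage{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Rem}{\mathrm{Rem}}

\title{A Short Proof of Efficient Inference for Comprehensive Cohort Causal Effects under Unmeasured Confounding and Missing Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the main results of Xu, Nabi, Underwood and Scharfstein (2026): the form of the efficient influence function for the comprehensive cohort causal effect, and the asymptotic normality and efficiency of their truncated, one-step, split sample estimator. We write their estimating function as a sum of two terms of the same form, so that its bias follows from one product identity. Applying the identity at two distributions yields the influence function without differentiating any nuisance function. Applying it to the fitted nuisance functions controls the remainder. Truncation is handled by counting, since the equation for the threshold allows at most $\log n$ values per arm and split to be altered.
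\end{abstract}

\noindent\textbf{Keywords:} Influence function, Mixed bias property, Patient preference trial, Sensitivity analysis

\section{Introduction}

Patients who agree to enter a randomized controlled trial (RCT) can differ from those who decline. A comprehensive cohort study \citep{olschewski} follows both groups, with the second choosing their treatment in a parallel observational study (OBS). The average treatment effect over both groups is the \textit{comprehensive cohort causal effect} (CCCE) \citep{lu}.

\citet{xu} estimate the CCCE when confounding in the OBS follows an exponential tilt model and outcomes are missing at random. Their Theorem 1 gives the influence function, and their Theorem 2 gives the limiting distribution of a truncated estimator built from it. Their proof differentiates along a submodel for each factor of the complete-data likelihood. It then uses tangent space projections to account for randomization and for missingness, and expands the remainder in the errors of five nuisance functions. For the sample splitting step it cites \citet{kennedy}, and for the negligibility of truncation it cites \citet{nabi}.

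Two lines of earlier work are closest to ours. The first concerns estimating functions whose bias is a product of two errors \citep{rr, robins, rsr}. Our Lemma~\ref{lem} is an instance of this \textit{mixed bias} identity, and the parameterization by a weighted regression and a weight is taken from that literature (see \citealp{rsr}, Proposition 3 and Example 3). For an observational study with complete outcomes, a factorized remainder appears in \citet[Lemma 1]{scharfstein}. It is also known that a second-order remainder identifies an influence function \citep{kbw}. The second line concerns sample splitting \citep{schick, chernozhukov, kennedy}, from which we borrow the use of Chebyshev's inequality conditionally on the training data. We prove what we need from both lines directly.

Three observations shorten the proof. First, the two arms and the missing outcomes fit into two terms of the same form, so no complete-data calculation is needed. Second, taking the regression from one distribution and the weight from another gives an exact formula for the change in the estimand, from which the pathwise derivative can be read off. Third, the equation for the truncation threshold bounds the number of truncated values, so the size of the threshold is irrelevant. We claim no priority for this elementary count, having compared it only with the first version of \citet{nabi}, namely \citet{scharfstein}. Like \citet{xu}, we take the convergence rates of the particular nuisance estimators from the literature.

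Section~\ref{sec:id} sets up the problem, Section~\ref{sec:inf} states the results, and Section~\ref{sec:disc} closes with a short discussion. The Appendix contains the proofs.

\section{Notation, Estimands, and Identification Assumptions}
\label{sec:id}

\subsection{Notation and estimands}

We observe $n$ independent copies of $O=(X,R,T,M,MY)\sim P$. Here $X$ holds the baseline covariates, $R$ equals $1$ in the RCT and $0$ in the OBS, $T$ is a binary treatment, and $M$ indicates that the outcome $Y$ is observed. Let $Y(t)$ be the potential outcome under treatment $t$, so that the CCCE is $\E[Y(1)-Y(0)]$. We fix $t\in\{0,1\}$ and study $\psi=\E[Y(t)]$.

Write $Z=(X,R)$, and let $e(y)=\exp\{\gamma_t s_t(y)\}$ for a given function $s_t$ and sensitivity parameter $\gamma_t$. Define the following functions of $Z$, whose argument we suppress:
\[
\pi=P(T=t\mid Z),\qquad \eta=P(M=1\mid Z,T=t),\qquad \mu(f)=\E[f(Y)\mid Z,T=t,M=1].
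\]
In the notation of \citet{xu}, these are $\pi_{t,R}(X)$, $\eta_1(X,R,t)$ and $\widetilde\mu_{t,R}(f(Y);X)$. The \textit{five nuisance functions} are $\pi$, $\eta$, $\mu(Y)$, $\mu(e)$ and $\mu(Ye)$. The last two are used only on $\{R=0\}$, and all conditions on them refer to that set.

\subsection{Identification assumptions}

The assumptions are those of \citet{xu}:
\begin{itemize}
\item[(A1)] \underline{Consistency}: $Y=Y(T)$.
\item[(A2)] \underline{Positivity}: $0<\pi<1$.
\item[(A3)] \underline{Randomization}: $T\perp\{Y(t),X\}\mid R=1$.
\item[(A4)] \underline{Exponential tilt}: on $\{R=0\}$, the law of $Y(t)$ given $(Z,T\ne t)$ has density $e(y)/\mu(e)$ with respect to its law given $(Z,T=t)$.
\item[(A5)] \underline{Missingness at random}: $M\perp Y\mid Z,T$.
\end{itemize}
So that all quantities are defined, we take $0<P(R=1)<1$, $\eta>0$, $\mu(e)<\infty$ and $\E|Y(t)|<\infty$.

Let $D_1=(1-R)\I(T\ne t)$ mark the patients to whom the tilt applies, and let $D_0=1-D_1$. Put
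\[
m_0=\mu(Y),\qquad m_1=(1-R)\,\frac{\mu(Ye)}{\mu(e)} .
\]
Under (A1--A5), $\psi$ equals
\begin{equation}\label{eq:id}
\psi(P)=\E[D_0m_0+D_1m_1]=\E\left[R\,\mu(Y)+(1-R)\left\{\pi\mu(Y)+(1-\pi)\frac{\mu(Ye)}{\mu(e)}\right\}\right],
\end{equation}
which is the functional of \citet{xu}. Appendix~\ref{app:id} gives the proof.

\section{Estimation and Inference}
\label{sec:inf}

\subsection{Influence function and remainder term}

Define
\begin{align*}
W_0&=M\,\I(T=t), & w_0&=\frac{R}{\pi\eta}+\frac{1-R}{\eta},\\
W_1&=(1-R)\,W_0\,e(Y), & w_1&=\frac{(1-R)(1-\pi)}{\pi\eta\,\mu(e)} .
\end{align*}
For any pairs $m^*=(m_0^*,m_1^*)$ and $w^*=(w_0^*,w_1^*)$ of functions of $Z$, let
\begin{equation}\label{eq:ups}
\upsilon(m^*,w^*)=\sum_{j=0}^1\big\{D_jm_j^*+w_j^*W_j(Y-m_j^*)\big\}.
\end{equation}
Set $\upsilon=\upsilon(m,w)$ and $\phi=\upsilon-\psi(P)$.

A \textit{submodel with score $h$} is a family of distributions $dP_\epsilon=(1+\epsilon h_\epsilon)\,dP$ in which the functions $h_\epsilon$ are uniformly bounded and converge to $h$ almost surely as $\epsilon\to0$. This includes the submodels of \citet{xu} in all bounded directions.

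\begin{theorem}\label{thm:if}
The function $\phi$ is an influence function for $\psi(P)$. That is, $\E[\phi]=0$ and, along every submodel with score $h$,
\[
\frac{d}{d\epsilon}\psi(P_\epsilon)\Big|_{\epsilon=0}=\E[\phi h].
\]
If $\E[\phi^2]<\infty$, then $\phi$ is the efficient influence function both in the nonparametric model and under (A1--A5), whether or not the randomization probability is known.
\end{theorem}

The proof is in Appendix~\ref{app:if}.

\noindent{\bf Remark 1:} Written out by cases,
\[
\upsilon=
\begin{cases}
\mu(Y)+\dfrac{M}{\eta}\,\dfrac{\I(T=t)}{\pi}\{Y-\mu(Y)\}, & R=1,\\[2ex]
\mu(Y)+\dfrac{M}{\eta}\left[Y-\mu(Y)+\dfrac{1-\pi}{\pi}\,\dfrac{e(Y)}{\mu(e)}\left\{Y-\dfrac{\mu(Ye)}{\mu(e)}\right\}\right], & R=0,\ T=t,\\[2ex]
\mu(Ye)/\mu(e), & R=0,\ T\ne t.
\end{cases}
\]
Each line has the form $b+(M/\eta)c$, with $c=0$ when $T\ne t$. Rewriting it as $(M/\eta)(b+c)+(1-M/\eta)b$ gives the function $\upsilon_t$ in Theorem 1 of \citet{xu}. The agreement is algebraic, so it also holds for fitted nuisance functions.

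\noindent{\bf Remark 2:} Lemma~\ref{lem} in Appendix~\ref{app:rem} shows that the remainder $\Rem(m^*,w^*)=\E[\upsilon(m^*,w^*)]-\psi(P)$ involves only the two products $(m_j^*-m_j)(w_j^*-w_j)$. In particular, it vanishes if $m^*=m$ or if $w^*=w$.

\subsection{Modeling and estimation of $P$}
\label{sec:models}

Let $\|\cdot\|$ be the $L_2(P)$ norm, with fitted functions held fixed, and let $\delta$ be the largest $L_2(P)$ error among the five fitted nuisance functions. We use only two properties of the fits:
\begin{itemize}
\item[(C1)] The five fits, and the reciprocals of $\widehat\pi$, $\widehat\eta$ and $\widehat\mu(e)$, are $O_P(1)$ in supremum norm.
\item[(C2)] $\delta=o_P(n^{-1/4})$.
\end{itemize}
The proof of \citet{xu} uses both. They invoke the rate $n^{-2/5}$, and their bound on the remainder treats the fitted denominators as bounded away from zero.

Their specific proposal is to fit logistic additive models for $\pi$ and $\eta$, and a single index model with a Gaussian kernel for the outcome distribution in each arm. Under correct specification, (C2) follows from the same two results that they cite, whose regularity conditions we count among the modeling assumptions.
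\begin{itemize}
\item Under Assumptions A1--A6 of \citet{hm}, their Theorems 1(b) and 2(a) give an error $o_P(n^{-1/3})$ for the intercept and a uniform error $O_P\{(\log n)^{1/2}n^{-2/5}\}$ for each additive component.
\item Under the single index conditions of \citet{nabi}, $\|\widehat\mu(f)-\mu(f)\|=O_P\{(\log n/n)^{2/5}\}$ for each fixed bounded $f$. The conditions include a uniformly Lipschitz third derivative of the distribution function in the index, a $\sqrt n$-consistent index coefficient, a second-order kernel and a bandwidth of order $n^{-1/5}$ (see \citealp{scharfstein}, Section 4.1.1).
\end{itemize}

Now consider (C1) under the bounds of Theorem~\ref{thm:clt} below. The fits $\widehat\pi$ and $\widehat\eta$ stay away from zero because they are uniformly consistent. Each $\widehat\mu(f)$ is a convex combination of observed values of $f(Y)$ and is therefore bounded. For the same reason, $1/\widehat\mu(e)$ is bounded whenever $\gamma_ts_t(Y)$ is bounded below, as it is for every continuous $s_t:\mathbb{R}\to\mathbb{R}$. Otherwise we take the lower bound on $\mu(e)$ to cover its fit too, as the original proof does.

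\subsection{Estimation of $\psi(P)$ and asymptotic properties}

Divide the sample, independently of the data, into a fixed number $K$ of splits $I_1,\dots,I_K$ of sizes $n_k$, where $n_k/n\to1/K$. For each $k$, fit the nuisance functions outside $I_k$ and substitute them into $m$ and $w$. Write $\widehat\upsilon_i=\upsilon(\widehat m,\widehat w)(O_i)$ for $i\in I_k$. Following \citet{wang}, choose a threshold $\tau_{k,r}>0$ for each arm $r$ by solving
\begin{equation}\label{eq:tau}
\sum_{i\in I_k:\,R_i=r}\min\big\{\widehat\upsilon_i^{\,2}/\tau_{k,r}^2,\ 1\big\}=\log n_k .
\end{equation}
If there is no solution, any threshold may be used. The truncated estimator is
\[
\widehat\psi^\dagger=\frac1K\sum_{k=1}^K\widehat\psi^\dagger_k,\qquad
\widehat\psi^\dagger_k=\frac1{n_k}\sum_{i\in I_k}\mathrm{sign}(\widehat\upsilon_i)\min\{|\widehat\upsilon_i|,\ \tau_{k,R_i}\}.
\]
This is the estimator of \citet{xu}. They divide the values in arm $r$ by the training proportion of that arm before truncating and multiply by it afterwards. The two operations cancel, because the solution of \eqref{eq:tau} scales with the values.

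\begin{theorem}\label{thm:clt}
Suppose that (A1--A5) hold and that, almost surely,
\begin{enumerate}
\item $|Y|$ and $e(Y)$ are bounded by a constant, and
\item $\pi$, $\eta$ and $\mu(e)$ are bounded below by a positive constant.
\end{enumerate}
If the fits for each split are those of Section~\ref{sec:models}, or any others satisfying (C1) and (C2), then
\[
\sqrt n\,(\widehat\psi^\dagger-\psi)=\frac1{\sqrt n}\sum_{i=1}^n\phi(O_i)+o_P(1)\ \xrightarrow{D}\ \mathcal N\big(0,\E[\phi^2]\big).
\]
The conclusion still holds if (C2) is weakened to $\delta=o_P(1)$ and $\Rem(\widehat m,\widehat w)=o_P(n^{-1/2})$.
\end{theorem}

The proof is in Appendix~\ref{app:clt}. \citet{xu} phrase condition 1 as boundedness in probability. Every real random variable has that property, so we read it as an almost sure bound.

By Theorems~\ref{thm:if} and~\ref{thm:clt}, $\widehat\psi^\dagger$ is asymptotically linear with the efficient influence function, and hence semiparametric efficient \citep[Section 25.3]{vdv}. Subtracting the expansions for $t=1$ and $t=0$ gives the same conclusions for the CCCE.

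\section{Discussion}
\label{sec:disc}

The remainder and the pathwise derivative depend on the design only through the relations \eqref{eq:key} below. They can therefore be obtained in the same way for the alternative sensitivity model in Section 4 of \citet{xu}, which tilts between the RCT and the OBS. For that model, take $Z=X$, $D_0=R$, $D_1=1-R$, $W_0=RM\,\I(T=t)$ and $W_1=W_0\,e(Y)$, and define $m$ and $w$ by \eqref{eq:key}.

The robustness property of \citet{xu} follows as well, because expansion \eqref{eq:fold} below does not use (C2). If (C1) holds and the three outcome regressions are $L_2$-consistent, then $\|\widehat m_j-m_j\|=o_P(1)$ and the remainder is $o_P(1)$. Thus $\widehat\psi^\dagger$ is consistent even if the models for $\pi$ and $\eta$ are wrong.

\appendix

\noindent{\bf\Large Appendix}

We prove, in order, the identification formula, the product identity for the remainder, and the two theorems.

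\section{Proofs}

\subsection{Identification functional in \eqref{eq:id}}
\label{app:id}

By (A1) and (A5), the law of $Y(t)$ given $(Z,T=t)$ is the law of $Y$ given $(Z,T=t,M=1)$. Given $(Z,T\neq t)$, it is the same law when $R=1$, by (A3), and its tilt by $e/\mu(e)$ when $R=0$, by (A4). Hence $\E[Y(t)\mid Z,T]=D_0m_0+D_1m_1$, which gives \eqref{eq:id}. \hfill$\square$

\subsection{Second-order remainder term}
\label{app:rem}

Let $q_j=\E[W_j\mid Z]$. Since $\E[W_0f(Y)\mid Z]=\pi\eta\,\mu(f)$, we have $q_0=\pi\eta$ and $q_1=(1-R)\pi\eta\,\mu(e)$. The definitions of $w_j$ and $m_j$ then give
\begin{equation}\label{eq:key}
\E[D_j\mid Z]=q_jw_j,\qquad \E[W_jY\mid Z]=q_jm_j\qquad(j=0,1).
\end{equation}
These relations concern the observed data only, and do not require $\pi$ to be constant in the RCT.

\begin{lemma}\label{lem}
If $\upsilon(m^*,w^*)$ is integrable, then
\[
\Rem(m^*,w^*)=-\E\Big[\sum_{j=0}^1q_j\,(m_j^*-m_j)(w_j^*-w_j)\Big].
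\]
\end{lemma}

\textbf{Proof of Lemma~\ref{lem}.} By \eqref{eq:key}, the $j$th term of \eqref{eq:ups} minus $D_jm_j$ has conditional mean
\[
q_jw_j(m_j^*-m_j)+q_jw_j^*(m_j-m_j^*)=-q_j(m_j^*-m_j)(w_j^*-w_j)
\]
given $Z$. Sum over $j$ and take expectations. \hfill$\square$

\subsection{Efficient influence function}
\label{app:if}

\textbf{Proof of Theorem~\ref{thm:if}.} We first check integrability, which is immediate under the bounds of Theorem~\ref{thm:clt}. In general, Appendix~\ref{app:id} applied to $|Y(t)|$ gives $\sum_j\E[w_jW_j|Y|]=\E|Y(t)|<\infty$, and \eqref{eq:key} gives $\E[D_j|m_j|]=\E[w_jW_j|m_j|]\le\E[w_jW_j|Y|]$. So one integrable function dominates every $\upsilon(m,w^*)$ with $0\le w_j^*\le2w_j$. Lemma~\ref{lem} now gives $\E[\phi]=0$.

\textit{Pathwise derivative.} Let $w^\epsilon$ denote the weights under $P_\epsilon$. By \eqref{eq:key} under $P_\epsilon$, with $0/0=0$,
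\[
w_j^\epsilon=\frac{\E[D_j(1+\epsilon h_\epsilon)\mid Z]}{\E[W_j(1+\epsilon h_\epsilon)\mid Z]}=w_j\{1+O(\epsilon)\}
\]
uniformly in $Z$, because $D_j,W_j\ge0$ and the $h_\epsilon$ are uniformly bounded.

The function $\upsilon(m,w^\epsilon)$ has the correct regressions under $P$ and the correct weights under $P_\epsilon$. By Lemma~\ref{lem}, its mean is $\psi(P)$ under $P$ and $\psi(P_\epsilon)$ under $P_\epsilon$. Therefore
\[
\frac{\psi(P_\epsilon)-\psi(P)}{\epsilon}=\E[\upsilon(m,w^\epsilon)\,h_\epsilon]\ \longrightarrow\ \E[\upsilon h]=\E[\phi h],
\]
by dominated convergence and $\E[h]=0$.

\textit{Efficiency.} An influence function is the efficient one if it is an $L_2$ limit of scores of submodels lying in the model. In the nonparametric model this holds because every bounded mean-zero $g$ is a score. For the model (A1--A5), replace $g$ by the bounded mean-zero function
\[
h=g-R\,\{\E[g\mid Z,T]-\E[g\mid Z]\}.
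\]
On $\{R=1\}$, $\E[h\mid Z,T]$ does not depend on $T$. Hence $dP_\epsilon=(1+\epsilon h)\,dP$ has the same constant randomization probability as $P$. It therefore lies in the model: draw each missing $Y$ from the law of the observed outcomes given $(Z,T)$, and draw $Y(1-T)$ from the law that (A3) or (A4) prescribes.

The map $g\mapsto h$ is continuous on $L_2(P)$. It fixes $\phi$, since $\E[\phi\mid Z,T]=m_0-\psi$ on $\{R=1\}$. Letting $g\to\phi$ in $L_2(P)$ thus gives scores $h\to\phi$. \hfill$\square$

\subsection{Asymptotic properties of $\widehat\psi^\dagger$}
\label{app:clt}

\textbf{Proof of Theorem~\ref{thm:clt}.} Fix a split $k$, and write $\widehat\upsilon=\upsilon(\widehat m,\widehat w)$. Each of $m_j$, $w_j$ and $\upsilon$ is a fixed polynomial in the five nuisance functions, the reciprocals of $\pi$, $\eta$ and $\mu(e)$, and bounded functions of $O$. Also, $|1/a-1/b|=|a-b|/|ab|$. Conditions 1, 2 and (C1) therefore give an $L=O_P(1)$, depending only on the data outside $I_k$, such that
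\begin{equation}\label{eq:lip}
|\widehat\upsilon|\le L,\qquad \|\widehat\upsilon-\upsilon\|,\ \|\widehat m_j-m_j\|,\ \|\widehat w_j-w_j\|\le L\delta .
\end{equation}

\textit{Truncation.} A value altered by truncation contributes exactly $1$ to the sum in \eqref{eq:tau}. So at most $\log n_k$ values are altered in each arm. If \eqref{eq:tau} has no solution, then by continuity fewer than $\log n_k$ values in that arm are nonzero, and the same count holds. Each altered value moves by at most $L$, so
\[
\Big|\widehat\psi_k^\dagger-\frac1{n_k}\sum_{i\in I_k}\widehat\upsilon_i\Big|\le\frac{2L\log n_k}{n_k}.
\]

\textit{Sample splitting.} Given the data outside $I_k$, the variables $\widehat\upsilon_i-\upsilon(O_i)$, $i\in I_k$, are i.i.d.\ with mean $\Rem(\widehat m,\widehat w)$ and variance at most $L^2\delta^2$. Let $\bar\phi_k$ be the average of $\phi(O_i)$ over $I_k$. Chebyshev's inequality and the truncation bound give
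\begin{equation}\label{eq:fold}
\widehat\psi_k^\dagger-\psi=\bar\phi_k+\Rem(\widehat m,\widehat w)+O_P\Big(\frac{\delta}{\sqrt n}+\frac{\log n}{n}\Big).
\end{equation}

\textit{Conclusion.} The $q_j$ are bounded, so Lemma~\ref{lem}, the Cauchy--Schwarz inequality and \eqref{eq:lip} give $\Rem(\widehat m,\widehat w)=O_P(\delta^2)$. Under (C2), or its weakened form, \eqref{eq:fold} becomes $\widehat\psi_k^\dagger-\psi=\bar\phi_k+o_P(n^{-1/2})$. Since $\bar\phi_k=O_P(n^{-1/2})$ and $n_k/n\to1/K$, averaging over $k$ gives
\[
\widehat\psi^\dagger-\psi=\sum_{k=1}^K\frac{n_k}{n}\,\bar\phi_k+o_P(n^{-1/2})=\frac1n\sum_{i=1}^n\phi(O_i)+o_P(n^{-1/2}).
\]
The function $\phi$ is bounded with mean zero, and the central limit theorem finishes the proof. \hfill$\square$

\end{document}
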